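# Private Interactive Query Release for Adaptive and Colluding Analysts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks, such as evaluating models on a shared holdout set, amount to answering adaptively chosen linear queries on a sensitive dataset. When competing analysts share the dataset, their queries are sensitive too. Dwork, Naor and Vadhan (2012) gave an online mechanism that hides the queries from any single other analyst, with error $\tilde O(n^{-1/4})$ on $n$ records, and asked for protection against collusion. The collusion-resistant mechanisms of Hsu, Roth and Ullman (2013) either need all queries in advance or hide only one query of a fixed sequence. We answer the question in the fully interactive model. Our mechanism is differentially private for the data, hides the entire interaction of each analyst from all the others jointly, and answers $\exp(n^{o(1)})$ adaptive queries with error $n^{-3/8+o(1)}$. This also improves on the $\tilde O(n^{-1/3})$ error of Hsu, Roth and Ullman for queries submitted in one batch.

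## 1. Introduction

Much of machine learning accesses data through averages of bounded functions. Examples include losses, gradient coordinates and statistical queries. Differential privacy (Dwork et al. 2006) allows exponentially many such queries to be answered while protecting individuals (Hardt and Rothblum 2010). It also prevents overfitting when the queries are adaptive (Dwork et al. 2015; Bassily et al. 2016).

These mechanisms learn a model of the data from earlier queries. The answers given to one analyst can therefore reveal what another has asked. Dwork, Naor and Vadhan (2012) showed that shared state is unavoidable, since stateless mechanisms can answer only about $n^2$ queries. They constructed a stateful mechanism in which the view of each single analyst is private with respect to the queries of the others. Its guarantee does not cover a coalition, or one analyst with many accounts. They left resistance to collusion and smaller error as open questions.

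Hsu, Roth and Ullman (2013) obtained resistance to collusion in restricted models. They protect all the queries of an analyst when the workload arrives in one batch. Online, they protect one query, and the query sequence must be fixed. To our knowledge, it has remained open whether a whole analyst can be protected against collusion during an adaptive interaction, at any vanishing error for an arbitrary polynomial number of queries.

This paper makes two contributions.

1. We construct such a mechanism. Let $J$ be the number of queries, $\mathcal X$ the data universe, and $\epsilon,\epsilon_a$ the privacy parameters for the data and the analysts. For every integer $r\ge1$, the error is
$$L^{r+8}\,\big(n\epsilon\,\epsilon_a^{2/3}\big)^{-3r/(8r+4)},$$
where $L$ is logarithmic in $J$, $|\mathcal X|$ and the other parameters. The number of analysts is unrestricted, and their queries may be interleaved arbitrarily.
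2. We introduce a relay of hidden learners, of which only the first touches the data. Each learner predicts through random sketches that protect the analysts. An adaptive coalition may bias a sketch far beyond the target error on individual queries. We show that the total effect of this bias is nevertheless absorbed in the mistake bound.

Sections 2 and 3 cover earlier work and definitions. Section 4 presents the mechanism and its guarantee for analysts, and Section 5 gives data privacy, accuracy and generalization. Section 6 compares the bounds and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

With data privacy alone, private multiplicative weights attains error $\tilde O(n^{-1/2})$ for adaptive queries (Hardt and Rothblum 2010). The exponent is optimal (Dinur and Nissim 2003).

The closest works on analyst privacy are the two discussed above. Cohen et al. (2026) recently proved that error $\Omega(n^{-1/4})$ is necessary online under the many-to-one definition of Dwork, Naor and Vadhan. We study the one-analyst-to-many-analyst definition of Hsu, Roth and Ullman, which is a form of joint differential privacy (Kearns et al. 2014). Our proof of it uses the billboard argument of Hsu et al. (2014).

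Several ingredients come from other work:

- Hsu, Roth and Ullman hide queries by sampling from exponential weights, an instance of the exponential mechanism (McSherry and Talwar 2007). They also serve a few exceptional analysts separately.
- Using answered queries to train a successor is the idea behind private everlasting prediction (Naor et al. 2023), where accuracy concerns i.i.d. classification queries.
- Protecting internal randomness by differential privacy, in order to withstand adaptivity, is due to Hassidim et al. (2020).
- Paying only for tests that fire is the sparse vector technique. We use it in the target-charging form of Cohen and Lyu (2023).
- Our hierarchy of time windows is a nonlinear relative of tree aggregation (Dwork et al. 2010; Chan, Shi and Song 2011). Splitting a predictor into shared and personal parts is standard in multitask learning (Evgeniou and Pontil 2004).

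## 3. Preliminaries

### 3.1. Differential Privacy

Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(O)\le e^\epsilon P'(O)+\delta$ for every event $O$, and likewise with their roles exchanged. An algorithm is $(\epsilon,\delta)$-differentially private (DP) if inputs differing in one record give $(\epsilon,\delta)$-close outputs. To prove the inequality, it suffices to show that the privacy loss $\ell=\log(dP/dP')$ satisfies $P(\ell>\epsilon)\le\delta$.

A *draw* with scores $(z_\omega)$ selects $\omega$ from a finite set with probability proportional to $e^{z_\omega}$. A *gate* is a draw with a distinguished outcome $0$ whose score is always zero. It *fires* if its outcome is nonzero. We use the following form of target charging.

**Lemma 1.** *Let two experiments, with laws $P$ and $P'$, make a bounded number of adaptive draws. Suppose that after any common history they make the same kind of draw, and that corresponding scores differ by at most $\lambda$, which may depend on the history. Charge $\lambda^2$ for an ordinary draw, $6\lambda^2$ for a gate that fires, and nothing for other gates. Let $V$ be the total charge. If $t\ge1$ and $t\lambda\le1/5$ at every gate, then*
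$$P(\ell>\epsilon,\ V\le V_0)\le\exp(t^2V_0-t\epsilon).$$

We also need the generalization property of DP.

**Lemma 2** (Bassily et al. 2016). *Let $\epsilon'\in(0,1/3)$, $\delta'\in(0,\epsilon'/4)$ and $K\ge\epsilon'^{-2}\log(4\epsilon'/\delta')$. Suppose an $(\epsilon',\delta')$-DP algorithm receives $K$ i.i.d. samples and outputs a function with values in $[-1,1]$. The empirical and true means of that function differ by more than $36\epsilon'$ with probability at most $\delta'/\epsilon'$.*

### 3.2. Multi-Analyst Paradigm

Let $\mathcal X$ be finite. For a function $f$ and a signed measure $\mu$ on $\mathcal X$, write $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$ and $\|f\|=\max_x|f(x)|$. A dataset $D\in\mathcal X^n$ has empirical distribution $p_D$. A linear query is a function $q:\mathcal X\to[-1,1]$, with value $q(D)=\langle q,p_D\rangle$.

In each of $J$ rounds, the mechanism receives an analyst's identity and a query, and returns an answer to that analyst alone.

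**Definition 1 (Accuracy and data privacy).** Consider an adversary who controls all analysts and chooses each identity and query after seeing all earlier answers. The mechanism is *$(\alpha,\beta)$-accurate* if, for every $D$ and every adversary, all answers have error at most $\alpha$ with probability at least $1-\beta$. It is *$(\epsilon,\delta)$-data private* if the view of every adversary is $(\epsilon,\delta)$-DP in $D$.

**Definition 2 (Analyst privacy).** Fix a target analyst $i$. A *coalition* adaptively chooses who speaks in each round and the queries of everyone except $i$. Its view consists of its own coins and all answers except those given to $i$. A *target strategy* chooses the queries of $i$ and may use the entire preceding interaction. The mechanism is *$(\epsilon_a,\delta)$-analyst private* if, for every $D$, $i$ and coalition, any two target strategies give $(\epsilon_a,\delta)$-close views.

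For fixed query lists, padded with zero queries to a common length, this is the one-analyst-to-many-analyst privacy of Hsu, Roth and Ullman.

### 3.3. Potentials and Sketches

Throughout, $\epsilon,\epsilon_a,\beta,\delta\in(0,1]$ and
$$L=\Big\lceil10^5\log\frac{3nJ|\mathcal X|}{\epsilon_a\beta\delta}\Big\rceil.$$
We do not optimize constants or running time. For $v\ge1$, define
$$R_v(f)=\sum_{\rho\in\{v,2v,4v,\dots,2^{L-1}v\}}\rho^2\log\Big(\frac1{|\mathcal X|}\sum_x\cosh\frac{f(x)}\rho\Big).$$
Let $\pi_\rho(x,\sigma)\propto e^{\sigma f(x)/\rho}$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $\mathbf e_x$ be the unit mass at $x$. Then
$$\nabla R_v(f)=\sum_\rho\rho\,\mathbb E_{\pi_\rho}[\sigma\mathbf e_x].$$
A *sketch* of $\nabla R_v(f)$ replaces the expectation at each scale $\rho$ by an average of $K_\rho=\rho^2/v^2$ independent samples.

**Lemma 3.** *If $F=f_1+\dots+f_m$ satisfies $\|F\|\le2^L$, then*
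$$\sum_{t=1}^m\big\langle f_t,\nabla R_v(f_1+\dots+f_{t-1})\big\rangle\ge\frac{\|F\|^2}{8L}-\frac L2\Big(v^2+\sum_{t=1}^m\|f_t\|^2\Big).$$

## 4. Differentially Private Relay

Fix an integer $r\ge1$ and set
$$\nu=n\epsilon\,\epsilon_a^{2/3},\qquad a=L^{r+7}\nu^{-3r/(8r+4)}.$$
Our target error is $La$. If $La\ge1$, the mechanism always answers zero and the privacy and accuracy guarantees are trivial. Assume from now on that $La<1$, and define
$$k=\lceil8L^3/a^2\rceil,\qquad H=L^{3r+7}/a^2,\qquad b=\lceil(3H)^{1/r}\rceil,\qquad G=\lceil\log_4L\rceil,$$
$$\gamma=\frac a{2L^2},\qquad u=\frac{L^4b}{\epsilon_aa},\qquad s_0=(32L^4u^4)^{1/3},\qquad s_g=2^{4^{g-1}}s_0\quad(g\ge1).$$

The mechanism has stages $0,\dots,G+1$. Stage $0$ predicts $y_0=q(D)$, and every later stage is corrected by its predecessor. Stages $1,\dots,G$ are learners with separate states. We describe learner $g$, omitting $g$ from the notation for its state.

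**Windows.** The learner divides time into at most $b^r$ *epochs*, which are the leaves of a complete $b$-ary tree, in order. A node of height $h$ is a *window* of $b^h$ epochs. The windows containing the current epoch are *open* and are denoted $W_0,\dots,W_r$.

**State.** Each analyst $j$ is initially *active* and may later be *retired*. It has a counter $N_j$, a function $\psi_j$, and a function $\theta_{j,W}$ for each window $W$. All of these start at zero. Put
$$\theta_W=\sum_j\theta_{j,W},\qquad E_j=\sum_{W\ne\text{root}}\|\theta_{j,W}\|^2.$$
When a non-root window $W$ opens, let $\varphi_W$ be the sum of $\theta_{W'}$ over its earlier siblings $W'$. The learner then draws a sketch $\hat\mu_W$ of $\nabla R_u(\varphi_W)$ and keeps it secret.

**Prediction.** Let $\eta_h=\frac{\gamma}{8s_g}(8L^2)^{-h}$. On a query $q$ from an active analyst $j$, the learner predicts
$$y_g=\sum_{h=0}^{r-1}\Big(\eta_{h+1}\langle q,\hat\mu_{W_h}\rangle+\gamma\big\langle q,\nabla R_1(\theta_{j,W_h})\big\rangle\Big).\tag{1}$$
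For a retired analyst, it predicts $y_g=\gamma\langle q,\nabla R_1(\psi_j)\rangle$.

**Update with sign $\omega\in\{\pm1\}$.** If $j$ is active, add $\omega q$ to $\theta_{j,W}$ for every open window $W$ and increase $N_j$ by one. Then retire $j$ if $N_j+E_j\ge k$. We call this an *active update*. If $j$ was already retired, add $\omega q$ to $\psi_j$.

Stage $G+1$ holds only a number $y_{G+1}$. It is reset to zero in each round, and an update adds $\omega a$ to it. Finally, let $\Delta_g=3(2^g-1)a$.

> **Algorithm 1: Differentially Private Relay**
>
> Open the first epoch of each learner and draw the corresponding sketches. In each round:
>
> 1. Receive $(j,q)$ and set $y_0=q(D)$.
> 2. For $g=1,\dots,G+1$, repeat the following at most $2k+1$ times. Draw $\omega\in\{0,\pm1\}$ from the *comparison gate* with scores
> $$z_\omega=\frac{3L}a\big(\omega(y_{g-1}-y_g)-\Delta_{g-1}-2a\big),\qquad\omega=\pm1.$$
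> If $\omega=0$, go to the next stage. Otherwise update stage $g$ with sign $\omega$ and recompute $y_g$.
> 3. Return $y_{G+1}$ to analyst $j$.
> 4. For each learner $g$ that is not in its last epoch, let $c$ be the number of distinct analysts with an active update in its current epoch. Run a two-outcome *clock gate* with score $z_1=3L(c/s_g-2)$. If it fires, move to the next epoch and draw sketches for the newly opened windows.

**Theorem 1.** *Algorithm 1 is $(\epsilon_a,\delta)$-analyst private.*

**Remark 1.** Retirement bounds each analyst's influence on the sketches. The personal terms in (1) ensure that few analysts retire, because a large $E_j$ certifies progress of the whole learner. The clock counts distinct analysts so that one analyst cannot noticeably change when the sketches are refreshed.

## 5. Accuracy and Generalization Performance

### 5.1. Stability Analysis

A sketch affects the interaction only through comparison gates, so the interaction is stable under replacement of one of its samples. This limits how much an adversary can bias it.

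The *stopped run* is the run ended after the first round in which some learner opens its last epoch, or after round $J$ if none does. For a window $W$ of learner $g$, let $M_W$ be the number of updates of stages $g$ and $g+1$ made while $W$ is open.

**Lemma 4.** *For every dataset and adversary, with probability at least $1-e^{-2L}$, every opened non-root window $W$ of every learner $g$ satisfies, at the end of the stopped run,*
$$\big|\langle\theta_W,\hat\mu_W-\nabla R_u(\varphi_W)\rangle\big|\le L^2\|\theta_W\|\sqrt{u^2+u^4M_W/s_g^2}.$$

This leads to a bound on the total number $U_g$ of updates of stage $g$.

**Theorem 2.** *For every dataset and adversary, with probability at least $1-e^{-L}$, both of the following hold in the full run.*

*(a) In every round, each stage $g\le G+1$ finishes with $|y_g-q(D)|\le\Delta_g$.*

*(b) $U_g\le Hs_g$ for $1\le g\le G$.*

### 5.2. Utility Bounds via Stability

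**Theorem 3.** *For every integer $r\ge1$, Algorithm 1 is $(\epsilon,\delta)$-data private, $(\epsilon_a,\delta)$-analyst private, and $(\alpha,\beta)$-accurate with*
$$\alpha=L^{r+8}\big(n\epsilon\,\epsilon_a^{2/3}\big)^{-3r/(8r+4)}.$$
*In particular, if $\epsilon,\epsilon_a$ are constants and $L=n^{o(1)}$, a suitable $r$ gives $\alpha\le n^{-3/8+o(1)}$.*

**Remark 2.** The following informal count, which ignores factors $n^{o(1)}$, explains the exponent. A learner with parameter $s$ needs about $s/a^2$ corrections. At the scale that matters, its sketches contain about $s^2$ samples, and these withstand about $a^2s^4$ corrections of the next stage. The relay grows if each learner can teach more than it needs to be taught, which requires $s\gtrsim a^{-4/3}$. The data pays only for the first learner, so $n\approx\sqrt s/a^2\approx a^{-8/3}$ records suffice.

We obtain a reusable holdout set on which competing teams can evaluate confidential models.

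**Corollary 1.** *Let $D$ consist of $n$ i.i.d. samples from an unknown distribution $\mathcal P$. Suppose queries take values in $[0,1]$, $\epsilon_a$ is constant and $\log(J|\mathcal X|)=n^{o(1)}$. There is an $(\epsilon_a,n^{-3})$-analyst private and $(n^{-3/11},n^{-3})$-data private mechanism such that, against every adversary, with probability at least $1-2n^{-2}$, each answer is within $n^{-3/11+o(1)}$ of the population value $\mathbb E_{\mathcal P}[q]$.*

## 6. Comparisons with Related Work

Table 1 lists the bounds for constant privacy parameters. Every mechanism in it also protects the data.

| Work | Arrival of queries | Queries hidden | Hidden from | Error |
|---|---|---|---|---|
| Hardt, Rothblum | adaptive | none | – | $\tilde O(n^{-1/2})$ |
| Dwork, Naor, Vadhan | online | those of all other analysts | one analyst | $\tilde O(n^{-1/4})$ |
| Hsu, Roth, Ullman | online, fixed sequence | one query | all others | $\tilde O(n^{-2/5})$ |
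| Hsu, Roth, Ullman | batch | one query | all others | $\tilde O(n^{-1/2})$ |
| Hsu, Roth, Ullman | batch | all of one analyst | all others | $\tilde O(n^{-1/3})$ |
| **Theorem 3** | **adaptive** | **all of one analyst** | **all others** | $n^{-3/8+o(1)}$ |

*Table 1: Error bounds for linear queries.*

### 6.1. Settings without Collusion

Many-to-one privacy lets all other analysts change their queries but permits only one observer. It is incomparable with Definition 2. Theorem 3 shows that the $\Omega(n^{-1/4})$ lower bound of Cohen et al. (2026) for that notion does not extend to protecting one analyst against all the others.

### 6.2. Settings with Collusion

The online mechanism of Hsu, Roth and Ullman requires a fixed sequence and protects one query. Theorem 3 removes both restrictions. Their batch mechanism has the same privacy guarantee as ours, with error $\tilde O(n^{-1/3})$. Already for $r=5$, our error is the smaller $\tilde O(n^{-15/44})$.

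## 7. Conclusion

The entire interaction of an analyst can be hidden from a coalition of all other analysts while exponentially many adaptive linear queries are answered with polynomially small error. This answers the collusion question of Dwork, Naor and Vadhan in the interactive model. We do not claim that the exponent $3/8$ is optimal. The best exponent under adaptivity, and an extension to nonlinear queries of low sensitivity, remain open.

## A. Details of proofs

We first record some consequences of the parameter choices. We have $L\ge10^5$, $L\ge\log(2|\mathcal X|)$ and $2e^{-L}\le\min\{\beta,\delta\}$. Since $La<1$ and $\nu\le n$,
$$r\le L\le k\le9L^3/a^2\le n.$$
A run contains at most $J(G+1)(2k+2)\le2^L$ gates. Every sum of updates therefore has norm at most $2^L$, as Lemma 3 requires. Since $u\ge2L^2$, for all $g\ge1$ we have
$$s_g\ge4L^2u,\qquad\frac{2L^4u^4}{s_g^3}=\frac{s_g}{16s_{g+1}}\le\frac1{16}.\tag{2}$$

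Each possible draw is implemented with its own independent random seed. The seeds of comparison gates are indexed by round, stage and repetition.

### A.1. Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** Condition on a history, and let $\xi_\omega\in[-\lambda,\lambda]$ be the score of $\omega$ under $P$ minus its score under $P'$. The privacy loss of this draw is $\ell_0=\xi_\omega+\log\mathbb Ee^{-\xi}$. All expectations are under $P$.

For an ordinary draw, Hoeffding's lemma gives
$$\mathbb Ee^{t\ell_0}=\mathbb Ee^{t\xi}\,(\mathbb Ee^{-\xi})^t\le e^{(t^2+t)\lambda^2/2}\le e^{t^2\lambda^2}.$$

For a gate, let $I$ indicate firing and put $\kappa=6t^2\lambda^2\le1/4$. Using $\xi_0=0$ and $\log x\le x-1$,
$$\log\mathbb Ee^{t\ell_0-\kappa I}\le\mathbb E\Big[I\big(e^{t\xi-\kappa}-1+t(e^{-\xi}-1)\big)\Big].$$
Since $e^x-1\le x+x^2$ for $|x|\le1$, the factor multiplying $I$ is at most
$$-\kappa+2t^2\lambda^2+2\kappa^2+t\lambda^2\le-\kappa/2+2\kappa^2\le0.$$

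Iterating these conditional bounds gives $\mathbb Ee^{t\ell-t^2V}\le1$. Markov's inequality proves the claim. ∎

**Proof of Lemma 3.** Applying Hoeffding's lemma under each of the $L$ distributions $\pi_\rho$ gives
$$R_v(f+f')\le R_v(f)+\langle f',\nabla R_v(f)\rangle+\tfrac L2\|f'\|^2.$$
Since $R_v(0)=0$, it remains to show that $R_v(F)\ge\|F\|^2/(8L)-Lv^2/2$.

Every summand of $R_v$ is nonnegative, which settles the case $\|F\|\le2Lv$. Otherwise some scale $\rho$ lies in $[\|F\|/(4L),\|F\|/(2L)]$. Its summand is at least
$$\rho\|F\|-\rho^2\log(2|\mathcal X|)\ge\rho\|F\|/2\ge\|F\|^2/(8L).\qquad∎$$

### A.2. Proof of Theorem 1

Fix $D$, the target $i$, a coalition and two target strategies. Condition on the coins of all these strategies and on the seeds of all comparison gates. Call the sequence of clock outcomes and sketch samples the *billboard*.

A round of analyst $j$ uses only $D$, its query, its own state and the billboard. By induction on rounds, the coalition's view and the states of all analysts $j\ne i$ are functions of the billboard so far, and these functions do not depend on the target strategy. It therefore suffices to show that the two laws of the billboard are $(\epsilon_a,\delta)$-close.

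Fix a learner. Any billboard determines a state of $i$ under each target strategy, and we mark the second with primes. Before an active update we have $E_i<k$, and the update changes $r$ of the norms in $E_i$ by at most one each. Hence, for every billboard,
$$N_i,N_i'\le k,\qquad E_i,E_i'\le(\sqrt k+\sqrt r)^2\le4k.$$

*Sketch samples.* The difference $\varphi_W-\varphi'_W$ is the sum of $\theta_{i,W'}-\theta'_{i,W'}$ over fewer than $b$ closed windows $W'$. Each $W'$ appears in fewer than $b$ such sums. By Cauchy–Schwarz,
$$\sum_W\|\varphi_W-\varphi_W'\|^2\le2b^2(E_i+E_i')\le16b^2k.$$
A sample at scale $\rho$ has $\lambda=\|\varphi_W-\varphi'_W\|/\rho$, and there are $\rho^2/u^2$ such samples. Summing over windows and scales, their charge in Lemma 1 is at most $16Lb^2k/u^2$.

*Clock gates.* The scores differ by at most $3L/s_g\le3L/u$. They can differ only in epochs where $i$ has made an active update under one of the two strategies. There are at most $2k$ such epochs, and the clock fires at most once in each. The charge is thus at most $108kL^2/u^2$.

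Summing over the $G\le L$ learners,
$$V\le\frac{124L^3b^2k}{u^2}\le\frac{1116\,\epsilon_a^2}{L^2}\le\frac{\epsilon_a^2}{4L}.$$
Take $t=2L/\epsilon_a$. Then $t\cdot3L/u\le1/5$, so Lemma 1 gives $P(\ell>\epsilon_a)\le e^{-L}\le\delta$. The argument is symmetric in the two strategies. Averaging over the conditioned randomness completes the proof. ∎

### A.3. Proof of Lemma 4

Fix a learner $g$, a non-root window $W$, a scale $\rho$ and an integer $M\ge1$. Write $s=s_g$. Condition on the history up to the opening of $W$, if it opens. The $K=\rho^2/u^2$ samples of $\hat\mu_W$ at scale $\rho$ are then i.i.d.

Consider an algorithm whose input is these samples. It simulates the rest of the stopped run, including the adversary. As soon as $M_W$ reaches $M$, it halts and outputs the zero function. If that never happens, it outputs
$$(x,\sigma)\mapsto\sigma\,\theta_W(x)/\|\theta_W\|,$$
or zero if $\theta_W=0$.

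To analyze its privacy, fix all of its randomness except the seeds of comparison gates. The comparison outcomes then determine the queries, updates, answers, clock outcomes, later sketches and output. The input enters only the comparison scores of stages $g$ and $g+1$ while $W$ is open. Since $\eta_h\le\eta_0=a/(16L^2s)$, replacing one sample changes such a score by at most
$$\frac{3L}a\cdot\eta_0\cdot\frac{2\rho}K\le\lambda:=\frac{u^2}{Ls\rho}.$$
At most $M$ of these gates fire, so $V\le6M\lambda^2$. Put
$$\epsilon'=30L\lambda\sqrt M+3\sqrt{L/K}.$$

Suppose $\epsilon'<1/3$. Lemma 1 with $t=1/(5\lambda\sqrt M)\ge1$ shows that the algorithm is $(\epsilon',e^{-5L})$-DP. We have $K\epsilon'^2\ge9L$ and $\epsilon'\ge2^{-L}$, so Lemma 2 applies. Except with probability $e^{-4L}$, the contribution of scale $\rho$ to $\langle\theta_W,\hat\mu_W-\nabla R_u(\varphi_W)\rangle$ is, whenever $M_W<M$, at most
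$$36\epsilon'\rho\|\theta_W\|=36\big(30u^2\sqrt M/s+3\sqrt L\,u\big)\|\theta_W\|$$
in absolute value. If $\epsilon'\ge1/3$, the same bound holds trivially, because the contribution never exceeds $2\rho\|\theta_W\|$.

Only the first $J+1$ windows of each height can open. There are thus at most $L^3(J+1)\le e^L$ triples $(g,W,\rho)$, and at most $e^L$ relevant values of $M$. All the bounds hold together with probability at least $1-e^{-2L}$.

Now choose $M=M_W+1$ and sum over the $L$ scales. Since $u\le s$ and $L\ge10^5$, the total is at most
$$\tfrac12L^2\big(u+u^2\sqrt{M_W}/s\big)\|\theta_W\|,$$
which implies the lemma. ∎

### A.4. Proof of Theorem 2

Call a gate *irregular* if it fires with an outcome of score below $-3L$, or if it does not fire although some score exceeds $3L$. Given any history, this has probability at most $3e^{-3L}$. Hence, with probability at least $1-e^{-L}$, no gate is irregular and the conclusion of Lemma 4 holds. We work on this event.

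**Part (a).** We use induction on rounds, and within a round on stages. The claim holds for stage $0$. Suppose $|y_{g-1}-q(D)|\le\Delta_{g-1}$. An update of stage $g$ requires $\omega(y_{g-1}-y_g)\ge\Delta_{g-1}+a$, and therefore
$$\omega\,(q(D)-y_g)\ge a.\tag{3}$$
A zero outcome gives $|y_g-q(D)|\le2\Delta_{g-1}+3a=\Delta_g$. It remains to show that the loop ends with a zero outcome.

At stage $G+1$, each update moves $y_{G+1}$ closer to $q(D)$ by $a$, so there are at most $1/a\le k$ updates in a round.

At a learner, each analyst makes at most $k$ active updates. Suppose analyst $j$ has made $m\ge1$ updates since retirement. Summing (3) over them and applying Lemma 3 with $v=1$,
$$am\le\|\psi_j\|-\frac{\gamma\|\psi_j\|^2}{8L}+\gamma Lm\le\frac{2L}\gamma+\frac{am}2.$$
Thus $m\le8L^3/a^2\le k$. No loop contains more than $2k$ updates, which proves (a).

**Part (b).** We first work in the stopped run. Fix a learner $g$ and write $s=s_g$. Let $w$ be the number of epochs it has opened, and put
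$$N=\sum_jN_j,\qquad E=\sum_jE_j,\qquad S_h=\sum_{W\text{ of height }h}\|\theta_W\|^2,$$
all evaluated at the end of the stopped run.

*Step 1: counting.* The quantities $N_j$ and $E_j$ do not change after retirement. So at most $(N+E)/k$ analysts retire, and each then makes at most $k$ updates. This gives
$$U_g\le2N+E.\tag{4}$$
Because the clock gates are regular, an epoch closes only if $c\ge s$, and stays open only if $c\le3s$. The count $c$ grows by at most one per round, so every epoch has at most $4s$ contributing analysts. Consequently,
$$w\le U_g/s+1,\qquad S_0\le4sE,\tag{5}$$
where the second inequality uses Cauchy–Schwarz within each epoch.

*Step 2: summing the margins.* Sum (3) over all active updates and substitute (1). Since $\langle\theta_{\rm root},p_D\rangle\le\sqrt{S_r}$,
$$aN\le\sqrt{S_r}-\sum_{h=0}^{r-1}\eta_{h+1}A_h-\gamma B.\tag{6}$$
Here $A_h=\sum_W\langle\theta_W,\hat\mu_W\rangle$, summed over opened windows of height $h$. The term $B$ is the sum of $\langle\omega q,\nabla R_1(\theta_{j,W_h})\rangle$ over active updates and over $h<r$, each evaluated just before the update.

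*Step 3: the personal terms.* Consider a pair $(j,W)$ that receives $m\ge1$ active updates. By Lemma 3, it contributes at least $\|\theta_{j,W}\|^2/(8L)-Lm$ to $B$. Each active update belongs to $r$ such pairs, and $\gamma rL\le a/2$. Hence
$$\gamma B\ge\frac{\gamma E}{8L}-\frac{aN}2.\tag{7}$$

*Step 4: the shared terms.* Apply Lemma 3 with $v=u$ to the opened children of each opened window of height $h+1$. There are at most $w$ such windows, so
$$\sum_{W\text{ of height }h}\langle\theta_W,\nabla R_u(\varphi_W)\rangle\ge\frac{S_{h+1}}{8L}-\frac L2\big(u^2w+S_h\big).$$
By Lemma 4 and the AM–GM inequality, replacing $\nabla R_u(\varphi_W)$ by $\hat\mu_W$ loses at most
$$\frac L2\|\theta_W\|^2+\frac{L^3}2\Big(u^2+\frac{u^4M_W}{s^2}\Big).$$
Windows of equal height are disjoint in time, so their counts $M_W$ sum to at most $U_g+U_{g+1}$. Therefore
$$A_h\ge\frac{S_{h+1}}{8L}-LS_h-L^3Z,\qquad Z:=u^2w+\frac{u^4(U_g+U_{g+1})}{s^2}.$$
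Since $\eta_{h+1}L=\eta_h/(8L)$, the weighted sum of these inequalities telescopes. We also have $\sum_{h\ge1}\eta_h\le\eta_0$, and $\eta_0S_0\le\gamma E/2$ by (5). Thus
$$\sum_{h=0}^{r-1}\eta_{h+1}A_h\ge\frac{\eta_rS_r}{8L}-\frac{\gamma E}{16L}-\eta_0L^3Z.\tag{8}$$

*Step 5: the recursion between stages.* Insert (7) and (8) into (6), and use $x-\eta_rx^2/(8L)\le2L/\eta_r$. This yields
$$\frac{aN}2+\frac{\gamma E}{16L}\le\frac{2L}{\eta_r}+\eta_0L^3Z.$$
By (4), the left side is at least $aU_g/(32L^3)$. Substituting the step sizes,
$$U_g\le\frac{1024L^6(8L^2)^r\,s}{a^2}+\frac{2L^4u^2}s\,w+\frac{2L^4u^4}{s^3}(U_g+U_{g+1}).$$
By (2) and (5), the second term is at most $(U_g+s)/8$, and the third is at most $U_g/16+sU_{g+1}/(16s_{g+1})$. Rearranging, and using $(8L^2)^r\le L^{3r}$ and $L\ge10^5$, we obtain
$$\frac{U_g}{s_g}\le\frac H2+\frac1{13}\cdot\frac{U_{g+1}}{s_{g+1}}.$$
At the last stage, $U_{G+1}\le2^L\le2^{4^G}\le s_{G+1}$. Downward induction gives $U_g\le Hs_g$ for every learner.

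Finally, (5) gives $w\le H+1<b^r$. No learner opens its last epoch, so the stopped run is the full run. This proves (b). ∎

### A.5. Proof of Theorem 3

Analyst privacy is Theorem 1. Since $2^G\le2\sqrt L$, Theorem 2(a) bounds the error by $\Delta_{G+1}\le12\sqrt L\,a\le La=\alpha$ with probability at least $1-\beta$.

For data privacy, fix the adversary's coins and all seeds except those of comparison gates. The comparison outcomes then determine the adversary's view. Given the earlier outcomes, $D$ enters only the scores of stage $1$, and replacing one record changes these by at most $\lambda=6L/(an)$. On the event $U_1\le Hs_1$, the total charge is at most
$$V_0=6\lambda^2Hs_1=\frac{216L^2Hs_1}{a^2n^2}.$$

We check that $V_0\le\epsilon^2/(4L)$. From $b\le2(3H)^{1/r}\le L^{11}a^{-2/r}$ we get
$$s_1=2\cdot32^{1/3}(Lu)^{4/3}\le L^{22}\,a^{-4/3-8/(3r)}\,\epsilon_a^{-4/3}.$$
Therefore
$$\frac{864L^3Hs_1}{a^2}\le L^{3r+33}\,a^{-(16r+8)/(3r)}\,\epsilon_a^{-4/3}\le\nu^2\epsilon_a^{-4/3}=n^2\epsilon^2.$$
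The second inequality uses the definition of $a$ and $\frac{16}3(r+7)\ge3r+33$. This is the required bound on $V_0$.

Take $t=2L/\epsilon$. Then $t^2V_0\le L$, and hence $t^2\lambda^2\le L/(6Hs_1)\le1/25$. Apply Lemma 1, average over the fixed randomness, and use Theorem 2(b):
$$P(\ell>\epsilon)\le e^{-L}+P(U_1>Hs_1)\le2e^{-L}\le\delta.$$

For the last assertion, note that $3r/(8r+4)\ge3/8-1/r$. With constant $\epsilon,\epsilon_a$ and $r=\lceil\sqrt{\log n/\log L}\,\rceil$,
$$\alpha=O\Big(n^{-3/8}L^9e^{2\sqrt{\log n\,\log L}}\Big),$$
which is $n^{-3/8+o(1)}$ when $L=n^{o(1)}$. ∎

### A.6. Proof of Corollary 1

We use the transfer theorem of Jung et al. (2020). It concerns an $(\epsilon,\delta)$-DP mechanism that is $(\alpha,\beta)$-accurate on an i.i.d. sample for adaptive linear queries with values in $[0,1]$. For all $c,d>0$, it states that every answer is within $\alpha+(e^\epsilon-1)+c+2d$ of its population value, except with total probability $\beta/c+\delta/d$.

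Apply Theorem 3 with $\epsilon=n^{-3/11}$, $\beta=\delta=n^{-3}$ and the choice of $r$ in A.5. Then $\nu=\Theta(n^{8/11})$ and $\alpha\le n^{-3/11+o(1)}$. Taking $c=d=1/n$ proves the corollary. ∎
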